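\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Comparative Patience: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice is more patient than Bob, in the sense of Whitmeyer, if bringing forward the prizes in a nonnegative, nonzero, summable stream never raises her discounted utility by a larger proportion than his. Whitmeyer showed that this holds exactly when her discounting sequence, relative to its first term, falls by no more than his at every date. We give a short, self-contained proof. One formula expresses an agent's proportional gain as a fraction whose numerator rises, and whose denominator falls, with each drop in her discounting sequence. The argument covers finite and infinite horizons together and applies to all strictly positive, weakly decreasing discounting sequences, summable or not.
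\end{abstract}

\section{Introduction}

Waiting is costly, and it is more costly for some people than for others. \citet{whitmeyer} turns this observation into a ranking of agents. Take a stream of nonnegative prizes \(y\) with a finite, nonzero total, and move some of the prizes to earlier dates, producing a stream \(x\). Alice is more patient than Bob if, whatever the two streams, her discounted utility rises by a weakly smaller proportion than his.

Which pairs of agents are ranked in this way? Let Alice and Bob have strictly positive, weakly decreasing discounting sequences \(\alpha\) and \(\beta\). Whitmeyer's main result, his Theorem 3.8, is that Alice is more patient than Bob if and only if
\[\frac{\alpha_t - \alpha_{t+1}}{\alpha_1} \leq \frac{\beta_t - \beta_{t+1}}{\beta_1}\]
at every date \(t\) before the horizon. We call the two sides of this inequality the agents' \emph{drops} at \(t\). The purpose of this note is to give a simpler proof of the theorem.

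The idea is to view the drop at \(t\) as a charge on each unit of prize that is still undelivered after date \(t\). In first-period units, a stream is worth its undiscounted total less these charges (Lemma \ref{charges}). If Bob's charges are the higher ones, he saves more than Alice by moving from \(y\) to \(x\), and \(y\) is worth less to him. A larger gain on a smaller base is a larger proportional gain, which proves sufficiency. For necessity, we move a small prize by one period while a fixed first-period prize holds the base steady.

This is the whole proof of Theorem \ref{main}. It does not use Whitmeyer's assumption that discounting sequences are summable. That extra generality has some content: with an infinite horizon, summable discounting sequences are ranked only when they are proportional (Corollary \ref{infinite}), whereas nontrivial comparisons exist without summability.

Other ways of comparing attitudes toward delay are developed by \citet{benoitok}, \citet{quah}, and \citet{blavatskyy}. The ranking of streams by their partial sums is familiar from the literature on time dominance (\citealp{bohren}; \citealp{ekern}), where summation by parts is a standard tool. Lemma \ref{charges} is that classical identity of Abel's, written with tail sums. Whitmeyer also uses Abel's identity, to characterize dominance.

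This note has two main debts. The first is to \citet{whitmeyer}, which contains the definition, the theorem, and the only earlier proof of which we are aware. For sufficiency, he connects \(x\) to \(y\) by a chain of two-date transfers, relying on \citet{fishburn} when the streams differ at finitely many dates and on a separate construction otherwise. He then controls each transfer with the mediant inequality and two auxiliary claims. We compare \(x\) with \(y\) directly, so the chain, the question of its convergence, and the mediant estimates all disappear. For necessity, we use his test streams. We add only the observation that letting the transferred prize vanish handles every date alike, which removes his division into cases.

The second debt is to the theory of comparative risk aversion. \citet{ross} ranks increasing concave utilities \(u\) and \(v\) by asking for a single constant \(\lambda > 0\) with \(u''/v'' \geq \lambda \geq u'/v'\) everywhere, and \citet{liumeyer} characterize orders of this kind through ratios of expected-utility differences. The device of using one rescaling to compare numerators and denominators separately belongs to that literature. Here \(\beta\) and \(\alpha\) play the roles of \(u'\) and \(v'\), and \(\lambda = \beta_1/\alpha_1\). No result from any of these papers is assumed below.

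\section{Values of Sequences}

Fix a horizon \(T \in \mathbb{N} \cup \{\infty\}\), where \(\mathbb{N} = \{1,2,\dots\}\), and write
\[\mathcal{T} \coloneqq \{t \in \mathbb{N} \colon t \leq T\} \quad \text{and} \quad \bar{\mathcal{T}} \coloneqq \{t \in \mathbb{N} \colon t < T\}.\]
A \emph{prize sequence} is a nonnegative, summable sequence indexed by \(\mathcal{T}\). A \emph{discounting sequence} is a strictly positive, weakly decreasing one. The value of prize sequence \(x\) under discounting sequence \(\alpha\) is \(\alpha \cdot x \coloneqq \sum_{t \in \mathcal{T}} \alpha_t x_t\). It is finite, and it is strictly positive unless \(x = 0\).

\begin{definition}\label{delay}
Prize sequence \(y\) is a \emph{delay} of prize sequence \(x\) if the two have the same nonzero total and \(\sum_{s=1}^{t} x_s \geq \sum_{s=1}^{t} y_s\) for all \(t \in \mathcal{T}\).
\end{definition}

The inequalities between partial sums are Whitmeyer's dominance relation, \(x \trianglerighteq y\). We use capital letters for tail sums, \(X_t \coloneqq \sum_{s > t} x_s\) and \(Y_t \coloneqq \sum_{s > t} y_s\), so that \(X_0\) and \(Y_0\) are the totals. Subtracting the partial sums from the common total, we see that \(y\) is a delay of \(x\) if and only if
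\begin{equation}\label{tails}
X_0 = Y_0 > 0 \quad \text{and} \quad X_t \leq Y_t \ \text{ for all } t \in \bar{\mathcal{T}}.
\end{equation}
The \emph{drops} of discounting sequences \(\alpha\) and \(\beta\) are the nonnegative numbers
\[a_t \coloneqq \frac{\alpha_t - \alpha_{t+1}}{\alpha_1} \quad \text{and} \quad b_t \coloneqq \frac{\beta_t - \beta_{t+1}}{\beta_1}, \qquad t \in \bar{\mathcal{T}}.\]

\begin{lemma}\label{charges}
For any discounting sequence \(\alpha\) and prize sequence \(x\),
\[\frac{\alpha \cdot x}{\alpha_1} = X_0 - \sum_{t \in \bar{\mathcal{T}}} a_t X_t.\]
\end{lemma}
\begin{proof}
Multiply \(\alpha_s/\alpha_1 = 1 - \sum_{t < s} a_t\) by \(x_s\), sum over \(s \in \mathcal{T}\), and exchange the order of summation. The exchange is valid for any horizon, as the double sum has nonnegative terms and is at most \(X_0 < \infty\).
\end{proof}

\section{Relative Patience}

From now on, \(\alpha\) is Alice's discounting sequence and \(\beta\) is Bob's.

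\begin{definition}\label{patient}
Alice is more \emph{patient} than Bob if, whenever \(y\) is a delay of \(x\),
\[\frac{\alpha \cdot x}{\alpha \cdot y} \leq \frac{\beta \cdot x}{\beta \cdot y}.\]
\end{definition}

This is Definition 3.5 of \citet{whitmeyer}. His requirement that the denominators be nonzero is the same as our requirement that the total be nonzero. We can now state and prove his characterization.

\begin{theorem}\label{main}
For any horizon \(T \in \mathbb{N} \cup \{\infty\}\) and any strictly positive, weakly decreasing \(\alpha\) and \(\beta\), Alice is more patient than Bob if and only if \(a_t \leq b_t\) for all \(t \in \bar{\mathcal{T}}\).
\end{theorem}
\begin{proof}
\(\left(\Leftarrow\right)\) Let \(y\) be a delay of \(x\). Since \(X_0 = Y_0\), Lemma \ref{charges} gives
\[\frac{\alpha \cdot x}{\alpha \cdot y} - 1 = \frac{\sum_{t \in \bar{\mathcal{T}}} a_t \left(Y_t - X_t\right)}{Y_0 - \sum_{t \in \bar{\mathcal{T}}} a_t Y_t} \leq \frac{\sum_{t \in \bar{\mathcal{T}}} b_t \left(Y_t - X_t\right)}{Y_0 - \sum_{t \in \bar{\mathcal{T}}} b_t Y_t} = \frac{\beta \cdot x}{\beta \cdot y} - 1.\]
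For the inequality, note that \(Y_t \geq X_t \geq 0\) by \eqref{tails}. Replacing each \(a_t\) with \(b_t \geq a_t\) therefore weakly raises the nonnegative numerator and weakly lowers the denominator, to \((\beta \cdot y)/\beta_1 > 0\).

\medskip

\noindent \(\left(\Rightarrow\right)\) Let \(e_s\) denote a unit prize at date \(s\). For \(t \in \bar{\mathcal{T}}\) and \(\eta > 0\), the sequence \(y = e_1 + \eta e_{t+1}\) is a delay of \(x = e_1 + \eta e_t\). Subtracting \(1\) from both sides of the inequality in Definition \ref{patient} and dividing by \(\eta\), we obtain
\[\frac{\alpha_t - \alpha_{t+1}}{\alpha_1 + \eta \alpha_{t+1}} \leq \frac{\beta_t - \beta_{t+1}}{\beta_1 + \eta \beta_{t+1}}.\]
Letting \(\eta \downarrow 0\) yields \(a_t \leq b_t\).
\end{proof}

Whitmeyer writes the condition as
\[\inf_{t \in \bar{\mathcal{T}}} \frac{\beta_t - \beta_{t+1}}{\alpha_t - \alpha_{t+1}} \geq \frac{\beta_1}{\alpha_1}.\]
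At a date with \(\alpha_t > \alpha_{t+1}\), his inequality is a rearrangement of \(a_t \leq b_t\). At a date with \(\alpha_t = \alpha_{t+1}\), his quotient is undefined and \(a_t = 0 \leq b_t\) holds automatically. The two conditions thus coincide when such quotients are read as \(+\infty\).

Because patience is just a date-by-date comparison of drops, its order properties (Whitmeyer's Proposition 3.10 and Corollary 3.14) follow at once. The proofs of the two corollaries below are in Appendix \ref{appendix}.

\begin{corollary}\label{order}
The relation ``more patient than'' is transitive. Each of Alice and Bob is more patient than the other if and only if \(\alpha\) and \(\beta\) are proportional.
\end{corollary}

Whitmeyer's Corollary 3.13 shows that distinct exponential discounters cannot be ranked over an infinite horizon. The drops reveal that the exponential form is not the cause. If Alice's weights vanish in the limit, her drops sum to one, which leaves no room for Bob's to be larger.

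\begin{corollary}\label{infinite}
Let \(T = \infty\) and suppose that \(\alpha_t \to 0\), as is the case when \(\alpha\) is summable. Then Alice is more patient than Bob if and only if \(\alpha\) and \(\beta\) are proportional.
\end{corollary}

The hypothesis \(\alpha_t \to 0\) cannot be dropped. Take any nonconstant discounting sequence \(\beta\) with \(\beta_1 = 1\), and set \(\alpha_t = (1 + \beta_t)/2\). Then \(a_t = b_t/2\) at every date, so Alice is more patient than Bob while Bob is not more patient than Alice.

\appendix

\section{Omitted Proofs}\label{appendix}

\subsection{Corollary \ref{order} Proof}
\begin{proof}
By Theorem \ref{main}, patience is the pointwise order on drops, which is transitive. Each agent is more patient than the other exactly when \(a_t = b_t\) for all \(t \in \bar{\mathcal{T}}\). Proportional sequences have equal drops. Conversely, equal drops give
\[\frac{\alpha_s}{\alpha_1} = 1 - \sum_{t<s} a_t = 1 - \sum_{t<s} b_t = \frac{\beta_s}{\beta_1}\]
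for all \(s \in \mathcal{T}\).
\end{proof}

\subsection{Corollary \ref{infinite} Proof}
\begin{proof}
\(\left(\Leftarrow\right)\) This is part of Corollary \ref{order}.

\medskip

\noindent \(\left(\Rightarrow\right)\) Telescoping, and using \(\alpha_t \to 0\) and \(\beta_t > 0\),
\[\sum_{t=1}^{\infty} a_t = 1 \geq 1 - \lim_{t \to \infty} \frac{\beta_t}{\beta_1} = \sum_{t=1}^{\infty} b_t.\]
Theorem \ref{main} gives \(a_t \leq b_t\) for every \(t\), so none of these inequalities can be strict. The drops are equal, and hence \(\alpha\) and \(\beta\) are proportional.
\end{proof}

\end{document}
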